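# Kolmogorov Superpositions and ActNets at the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how wide a Kolmogorov-type network must be when its inputs lie on a low-dimensional set. Guilhoto and Perdikaris proved that two ActLayers of width $m>(2+\sqrt2)(2d-1)$ are universal on every compact $X\subset\mathbb R^d$. We remove the dependence on $d$: width $2\lfloor\dim_H X\rfloor+1$ suffices, where $\dim_H$ is Hausdorff dimension. This bound is optimal. There are Cantor sets of Hausdorff dimension $n$ on which width $2n$ fails at every depth, so topological dimension cannot replace Hausdorff dimension. With a fixed translation of the input and a larger width, still independent of $d$, two ActLayers also attain nearly optimal rates in the number of basis functions, and they approximate derivatives uniformly on manifolds.

## 1 Introduction

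The Kolmogorov Superposition Theorem (KST) builds every continuous function on $[0,1]^d$ from addition and continuous functions of one variable (Kolmogorov, 1957). It is the model for Kolmogorov-Arnold Networks (KANs) (Liu et al., 2024) and for ActNet (Guilhoto & Perdikaris, 2024). Theorem 3.3 of the latter paper states that two ActLayers approximate every continuous function on any compact $X\subset\mathbb R^d$. Its proof uses width $m>(2+\sqrt2)(2d-1)$, inherited from Laczkovich (2021).

That guarantee does not use the geometry of $X$. For a surface in $\mathbb R^{100}$ it asks for 680 hidden units, as it does for the whole cube. It also gives no bound on the number of basis functions and no control of derivatives, which physics-informed losses require.

Our contributions address these three points.

- **Optimal width.** Two ActLayers of width $2\lfloor\dim_HX\rfloor+1$ are universal on $X$, and no smaller bound in terms of $\dim_H X$ is valid (Theorem 3.3). The surface above needs at most 5 units. This is our main result, and it rests on an exact superposition theorem (Theorem 3.1).
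- **Basis size.** On sets with covering exponent $D$, a width independent of $d$ approximates $\alpha$-Hölder functions with $N$ basis functions at any exponent below $\alpha/D$. No larger exponent is possible for the polynomial basis (Theorem 3.4).
- **Derivatives.** On an $n$-dimensional manifold, width $O_k(n^{k+3})$ gives density in $C^k$, and width $\Omega_k(n^k)$ can be necessary (Theorem 3.5).

The last two results use a fixed translation of the input. Complete proofs are in the appendix.

## 2 Superposition Theorems For Low-Dimensional Domains

Call a function *additive* if it has the form $\sum_i\psi_i(x_i)$ with continuous $\psi_i$. The first layer of an ActNet or a KAN computes only additive functions. Table 1 shows how this restriction interacts with dimension.

**Table 1:** Representations $f=\sum_{q=1}^m g_q(h_q)$ on a compact $X\subset\mathbb R^d$. Here $\dim$ is topological dimension.

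| Version | Inner sums $h_q$ | Terms $m$ |
|---|---|---|
| Kolmogorov (1957) | $\sum_i\phi_{qi}(x_i)$ | $2d+1$ |
| Lorentz (1962, 1966) | $\sum_i\lambda_i\phi_q(x_i)$ | $2d+1$ |
| Ostrand (1965) | arbitrary continuous functions | $2\dim X+1$ |
| Laczkovich (2021), valid for bounded $f$ on $\mathbb R^d$ | $\sum_i\lambda_{qi}\phi_q(x_i)$ | $>(2+\sqrt2)(2d-1)$ |
| Theorem 3.1 | $\sum_i\lambda_i\phi_q(x_i)$ | $2\lfloor\dim_HX\rfloor+1$ |

**KST And Dimension.** Ostrand's count is intrinsic, but his inner functions are multivariate. His version for product spaces restores additivity, at a cost of two terms for every coordinate whose range contains an interval. Sternfeld (1985) showed that $2\dim X+1$ terms are necessary when $\dim X\ge2$. This concerns exact representation with fixed inner functions, so it does not bound the width of an approximating network with a trained first layer. For approximation, Cheng et al. (2026) bound the first-layer width of MLPs on the cube from below, and Syed et al. (2026) bound the embedding dimension of Deep Sets.

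**Projecting First Does Not Give The Optimal Width.** A generic linear map into $\mathbb R^e$ is injective on $X$ when $e$ exceeds twice the upper box dimension (Sauer et al., 1991). Applying the KST afterwards gives width $4n+3$ on an $n$-manifold. This is the best earlier bound independent of $d$ that we know, and it needs an extra linear layer. The method fails for Hausdorff dimension: Kan's appendix to the same paper gives sets of Hausdorff dimension zero with no injective projection of lower rank.

**Rates And Derivatives.** Nakada & Imaizumi (2020) obtain rates governed by box dimension for ReLU networks of growing size. Song et al. (2025) construct approximate superpositions with $C^2$ components on the cube. Li et al. (2026) observe that the KST is poorly suited to approximating derivatives, and they restrict the target class when using superpositions for that purpose.

## 3 ActNet - Universality At The Intrinsic Dimension

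Write $I=[0,1]$. Applying the same affine map to every coordinate, we assume $X\subset I^d$. The inner functions absorb this map.

### 3.1 Theoretical Motivation

Kolmogorov's inner functions are limits of staircases. A term gives a wrong value when some coordinate lies between two steps. On the cube, $d$ terms can be wrong at once, and $d+1$ correct terms are needed to outweigh them. On a smaller set the steps can be placed so that fewer terms fail together.

Call $X$ **$n$-thin** if each of its projections onto $n+1$ of the coordinates has empty interior. The condition is vacuous for $n\ge d$. It holds whenever the Hausdorff measure $\mathcal H^{n+1}(X)$ vanishes, because projections are Lipschitz.

**Theorem 3.1.** *Let $X\subset I^d$ be compact and $n$-thin. Let $\lambda_1,\dots,\lambda_d>0$ be rationally independent with sum 1. There are continuous nondecreasing functions $\phi_1,\dots,\phi_{2n+1}$ on $I$ such that every $f\in C(X)$ can be written as*

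$$f(x)=\sum_{q=1}^{2n+1}g\Big(\sum_{i=1}^d\lambda_i\phi_q(x_i)\Big),\qquad x\in X, \tag{1}$$

*for some $g\in C(\mathbb R)$.*

The proof is in Appendix B.

### 3.2 Network Formulation

Two ActLayers of width $m$, with scalar output, compute

$$F(x)=\sum_{q=1}^m c_q\,g\Big(\sum_{i=1}^d\lambda_{qi}\phi_q(x_i)\Big), \tag{2}$$

where $g$ and the $\phi_q$ are linear combinations of $N$ basis functions. As in the proof of Guilhoto and Perdikaris, we use polynomials, here of degree less than $N$. Section 3.6 treats the sinusoidal basis.

A **shifted network** is (2) evaluated at $(x_1+2,x_2+4,\dots,x_d+2d)$. The shift adds no parameters. It places the coordinates in disjoint intervals, so that one $\phi_q$ can act differently on each.

### 3.3 Universality

**Definition 3.2.** Width $m$ is *universal on $X$* if the functions (2), with $N$ arbitrary, are dense in $C(X)$.

**Theorem 3.3 (Main theorem).**

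*(a) If $X\subset\mathbb R^d$ is compact and $n$-thin, then width $2n+1$ is universal on $X$. In particular, width $2\lfloor\dim_HX\rfloor+1$ is universal on every compact $X$.*

*(b) Let $n\ge1$ and $d\ge2n+2$. There are a Cantor set $X\subset I^d$, of Hausdorff and box dimension $n$, and a continuous $f:X\to\{-1,1\}$ such that*

$$\sup_X|f-\Psi(h_1,\dots,h_{2n})|\ge1$$

*for all additive $h_1,\dots,h_{2n}$ and every function $\Psi:\mathbb R^{2n}\to\mathbb R$.*

The proof is in Appendix C. Since $2d+1<(2+\sqrt2)(2d-1)$, part (a) implies the theorem of Guilhoto and Perdikaris.

Part (b) applies to ActNets and KANs of any depth, with any continuous basis. On this set, two layers of width $2n+1$ reach every accuracy, while a first layer of width $2n$ does no better than the zero function. The set has topological dimension zero, so Ostrand's theorem needs only one term there. Thus Ostrand's count cannot be achieved with additive inner functions, even approximately.

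### 3.4 Size of the Basis

For rates we assume that, for some $A>0$ and $D\ge1$,

$$X\text{ can be covered by at most }A\rho^{-D}\text{ cubes of side }\rho,\qquad 0<\rho\le1. \tag{3}$$

For $0<\alpha\le1$, let $\mathcal F_\alpha$ be the set of functions on $X$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^\alpha$.

**Theorem 3.4.**

*(a) Assume (3) and let $0<\gamma\le1$. For every $N$ and $f\in\mathcal F_\alpha$ there is a shifted network $F$ of width at most $(3D/\gamma)^5$ and basis size $N$ with*

$$\sup_X|f-F|\le C\,N^{-\alpha/(D+2\gamma)},$$

*where $C$ does not depend on $f$ or $N$.*

*(b) Suppose that for some $c>0$ and all small $\rho$, the set $X$ contains at least $c\rho^{-D}$ points at mutual distance at least $\rho$. Fix any width. With the polynomial basis, with or without the shift, the worst-case error over $\mathcal F_\alpha$ is at least $c'(N\log N)^{-\alpha/D}$ for some $c'>0$ and all large $N$.*

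The proof, in Appendix E, replaces Kolmogorov's infinite iteration by a single step. Each term is multiplied by a gate that vanishes wherever the term is wrong, and the gates sum to one. Two ActLayers have no multiplication units, but Appendix D shows that they can approximate these products with a number of neurons independent of $d$.

### 3.5 Approximation of Derivatives

**Theorem 3.5.** *Let $n,k\ge1$.*

*(a) If $X\subset I^d$ is a compact smooth $n$-dimensional submanifold, possibly with boundary, then shifted networks of width*

$$\big((k+1)n+1\big)^3\binom{2n+k}{k}$$

*are dense in $C^k(X)$.*

*(b) For every $d>n$ there is such an $X$ on which density of two-layer networks in $C^k(X)$ requires width at least $\frac1k\big[\binom{n+k}{k}-1\big]$.*

The proof is in Appendix F. Taking $X$ to be a $d$-dimensional ball gives uniform approximation of all partial derivatives up to order $k$, at a width independent of the target and the accuracy.

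### 3.6 Choice of Basis Functions and Input Projection

All our upper bounds hold, with the same $N$, for ActNet's sinusoidal basis with trainable frequencies and biases. Indeed, $\sin(j\omega t+\pi/4)=\sum_l a_l(j\omega t)^l$ with every $a_l\neq0$. Given $e<N$, solve the Vandermonde system $\sum_{j=1}^N b_jj^l=\mathbf 1_{l=e}$ for $0\le l<N$. Then

$$\frac{1}{a_e\omega^e}\sum_{j=1}^N b_j\sin(j\omega t+\pi/4)\longrightarrow t^e\qquad(\omega\to0),$$

locally uniformly with all derivatives. The coefficients and biases absorb the normalization of the basis.

The full ActNet architecture first projects the input linearly to its embedding dimension $m$. If $X$ has upper box dimension $n$, a generic projection to $\mathbb R^{2n+1}$ is injective on $X$ and has an $n$-thin image. By Theorem 3.3(a), embedding dimension $2n+1$ therefore suffices. Linear functions are additive, so Theorem 3.3(b) shows that $2n$ can fail.

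## 4 Conclusion

**Summary.** The optimal width of two ActLayers over compact sets of Hausdorff dimension $n$ is exactly $2n+1$ once $d\ge2n+2$. For shifted networks, the basis-size exponent and the width needed for derivatives are also controlled by intrinsic dimension.

**Limitations.** Optimality is in the worst case over $X$. For sets with interior, Theorem 3.3(a) gives Lorentz's count $2d+1$, and we do not claim that it is optimal there. Theorems 3.4 and 3.5 use the shift, larger widths and large cancelling weights. The constant in Theorem 3.4(a) depends on $d$.

**Future Work.** The two bounds in Theorem 3.5 differ by a factor of order $n^3$. We also do not know whether the rates of Theorem 3.4 hold at width $2n+1$.

## References

- J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. System Sci.* 18, 1979.
- Z. Cheng, L.-L. Wang and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
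- L. F. Guilhoto and P. Perdikaris. Deep learning alternatives of the Kolmogorov superposition theorem. arXiv:2410.01990, 2024.
- J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13, 1975.
- A. N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- M. Laczkovich. A superposition theorem of Kolmogorov type for bounded continuous functions. arXiv:2104.13696, 2021.
- B. Li, H. Yang and S. Zhang. Sobolev approximation by fixed-size neural networks with arbitrary accuracy. arXiv:2606.16975, 2026.
- Z. Liu et al. KAN: Kolmogorov-Arnold networks. arXiv:2404.19756, 2024.
- G. G. Lorentz. Metric entropy, widths, and superpositions of functions. *Amer. Math. Monthly* 69, 1962; and *Approximation of Functions*, 1966.
- J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
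- R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *JMLR* 21, 2020.
- P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.
- A. Shpilka and A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. *Comput. Complexity* 10, 2001.
- L. Song, Z. Cheng, J. D. Toscano and L.-L. Wang. Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392, 2025.
- Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50, 1985.
- A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
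- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

# Appendix

## A Mathematical Notation

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$ | maximum norm on $\mathbb R^d$ |
| $\lVert f\rVert$ | supremum norm on the domain of $f$ |
| smooth | of class $C^\infty$ |
| $C$, $O(\cdot)$ | constants independent of the small parameter under discussion; they may depend on $X$ and $d$ |

## B Proof of Theorem 3.1

Put $m=2n+1$. We first place the steps of the staircases in general position with respect to $X$. The rest follows the Baire category proof of the KST in Kahane (1975).

**Lemma B.1.** *For every $\delta>0$ there are $\eta>0$ and pairwise disjoint finite sets $C_1,\dots,C_m\subset(0,1)$ such that:*

1. *each $C_q$ cuts $I$ into intervals shorter than $\delta$;*
2. *the intervals $[c-\eta,c+\eta]$, $c\in\bigcup_qC_q$, are disjoint and lie in $(0,1)$;*
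3. *each $x\in X$ has at most $n$ bad indices, where $q$ is bad for $x$ if some coordinate of $x$ is within $\eta$ of $C_q$.*

*Proof.* Choose distinct cut points satisfying property 1, and regard them as one vector. All nearby vectors also have distinct entries and satisfy property 1.

Select $n+1$ distinct entries of the vector and assign them to $n+1$ distinct coordinates of $\mathbb R^d$. The corresponding projection of $X$ is compact and has empty interior. Hence the vectors whose selected entries form a point of that projection make up a closed nowhere dense set. There are finitely many selections, so a small perturbation avoids all of these sets.

Take $\eta$ small enough for property 2, and smaller than the distance from each selected tuple to its projection of $X$. Suppose $x\in X$ has $n+1$ bad indices. Then $n+1$ distinct cut points each lie within $\eta$ of a coordinate of $x$. By property 2 these coordinates are distinct. This is impossible if $n\ge d$, and it contradicts the choice of $\eta$ otherwise. ∎

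*Proof of Theorem 3.1.* Let $\Phi$ be the complete metric space of tuples $(\phi_1,\dots,\phi_m)$ of continuous nondecreasing functions $\phi_q:I\to[2q,2q+1]$, with the uniform metric. Write

$$h_q(x)=\sum_i\lambda_i\phi_q(x_i)\in[2q,2q+1],\qquad S_\phi g=\sum_q g\circ h_q|_X.$$

For $f\in C(X)$ with $\|f\|=1$, let $\mathcal U_f$ be the set of $\phi\in\Phi$ for which some $g\in C(\mathbb R)$ satisfies

$$\|g\|\le\frac1m,\qquad \|f-S_\phi g\|<1-\frac1{2m}.$$

This set is open, because $g$ is uniformly continuous on $[2,2m+1]$.

We show that it is dense. Given $\phi^0\in\Phi$, take $\delta$ so small that $|f(x)-f(y)|\le1/(4m)$ whenever $|x-y|\le\delta$, and apply Lemma B.1. Removing the open $\eta$-neighborhood of $C_q$ from $I$ leaves finitely many closed intervals, which we call the $q$-steps. Let $\phi_q$ be constant on each $q$-step and linear between them. Choose its step values to be rational, strictly increasing, in $[2q,2q+1]$, and within $\delta$ of the values of $\phi^0_q$ at the midpoints of the steps. Then $\phi\to\phi^0$ as $\delta\to0$.

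The function $h_q$ is constant on each product $Q$ of $q$-steps. Rational independence of the $\lambda_i$ makes these constants distinct for different $Q$. They are also distinct for different $q$, since the ranges are disjoint. For each $Q$ that meets $X$, pick $x_Q\in Q\cap X$ and set $g(h_q(Q))=f(x_Q)/m$. Extend $g$ continuously with $\|g\|\le1/m$.

Let $x\in X$ have $b\le n$ bad indices. A bad index satisfies $|g(h_q(x))-f(x)/m|\le2/m$. For any other index, $x$ lies in a product of $q$-steps, and the difference is at most $1/(4m^2)$. Hence

$$|f(x)-S_\phi g(x)|\le\frac{2n}{m}+\frac1{4m}=1-\frac{3}{4m}.$$

So $\phi\in\mathcal U_f$, and $\mathcal U_f$ is dense.

By Baire's theorem, some $\phi$ lies in $\mathcal U_f$ for every $f$ in a countable dense subset of the unit sphere of $C(X)$. Put $\vartheta=1-1/(4m)$. By approximation and scaling, every $r\in C(X)$ admits $g$ with $\|g\|\le\|r\|$ and $\|r-S_\phi g\|\le\vartheta\|r\|$.

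Start with $r_0=f$, choose such a $g_j$ for $r_j$, and put $r_{j+1}=r_j-S_\phi g_j$. Then $\|g_j\|\le\|r_j\|\le\vartheta^j\|f\|$. The series $g=\sum_jg_j$ converges uniformly and satisfies (1). ∎

## C Proof of Theorem 3.3

**Part (a).** Take the representation (1). Approximate $g$ on $[1,2m+2]$ by a polynomial, within $\varepsilon/(2m)$. This polynomial is uniformly continuous on that interval, so replacing the $\phi_q$ by sufficiently close polynomials changes the sum by less than $\varepsilon/2$. The result has the form (2) and error less than $\varepsilon$.

For $n=\lfloor\dim_HX\rfloor$ we have $\mathcal H^{n+1}(X)=0$, so $X$ is $n$-thin.

**Part (b).** Let $K$ be the $n$-skeleton of the $(2n+2)$-dimensional simplex, realized as a polyhedron in $I^{2n+1}$. The van Kampen–Flores theorem states that every continuous map $K\to\mathbb R^{2n}$ takes the same value at two points lying in disjoint faces (Matoušek, 2003, Theorem 5.1.1).

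Let $Z\subset K\times K$ be the compact set of pairs of points lying in disjoint faces. Let

$$T=\Big\{\sum_{j\ge1}e_j4^{-j^2}:e_j\in\{0,1\}\Big\}.$$

This is a Cantor set. It is covered by $2^j$ intervals of length $4^{-j^2}$ for every $j$, so it has box dimension zero. Every nonempty compact metric space is a continuous image of the Cantor set. Choose a continuous surjection $(u,v):T\to Z$, and put

$$X_+=\{(u(t),t):t\in T\},\qquad X_-=\{(v(t),t):t\in T\},\qquad X=X_+\cup X_-.$$

If $d>2n+2$, append zero coordinates.

Both $X_+$ and $X_-$ are homeomorphic to $T$. They are disjoint because $u(t)\ne v(t)$. Thus $X$ is a Cantor set, and the function $f=\pm1$ on $X_\pm$ is continuous.

Since $X\subset K\times T$, its upper box dimension is at most $n$. Every face of $K$ is disjoint from some other face, so $X$ projects onto $K$ and $\dim_HX\ge n$. Both dimensions therefore equal $n$.

Now let $h=(h_1,\dots,h_{2n})$ be additive. Then $h(y,t)=h'(y)+h''(t)$ with $h'$ continuous. By the van Kampen–Flores theorem and the surjectivity of $(u,v)$, some $t\in T$ satisfies $h'(u(t))=h'(v(t))$. So $\Psi\circ h$ takes the same value at $(u(t),t)$ and $(v(t),t)$, where $f$ equals $1$ and $-1$. The error at one of these points is at least 1. ∎

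## D Gates Inside Two ActLayers

### D.1 Construction of the Gates

Assume (3). Fix $0<\gamma\le1$ and an integer $s$ with

$$s+1>D(1+1/\gamma). \tag{4}$$

For small $\delta>0$ put $\eta=\delta^{1+\gamma}$. Given $\xi\in[0,\delta)^d$, the *zones* of coordinate $i$ are the closed intervals $\xi_i+\delta l+[0,\eta]$, $l\in\mathbb Z$.

**Lemma D.1.** *For all small $\delta$ there is $\xi$ such that every point of $X$ has at most $s$ coordinates in their zones.*

*Proof.* Cover $X$ by at most $A\eta^{-D}$ cubes of side $\eta$, and choose $\xi$ uniformly at random. The $i$th side of a given cube meets a zone with probability at most $2\eta/\delta$, independently over $i$. The probability that some cube has $s+1$ such sides is at most

$$A\eta^{-D}\binom d{s+1}(2\eta/\delta)^{s+1}=O\big(\delta^{\gamma(s+1)-D(1+\gamma)}\big),$$

which tends to zero by (4). ∎

Fix such a $\xi$. The union of the zones is closed, so the conclusion also holds on a neighborhood of $X$. Put $y_\ell=\xi+\delta\ell$ for $\ell\in\mathbb Z^d$, and let $\Lambda$ be the set of $\ell$ with $\operatorname{dist}(y_\ell,X)\le2\delta$. By (3), $\#\Lambda=O(\delta^{-D})$.

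Independently of $\delta$, choose:

- disjoint nondegenerate closed intervals $J_1,\dots,J_{s+1}\subset(0,1)$;
- a smooth $\zeta$, supported in $(0,1)$, that equals $1/q$ on a neighborhood of $J_q$;
- smooth $\theta_q:\mathbb R\to[0,1]$ that equal 0 to the left of $J_q$ and 1 to its right.

For $t\in[\xi_i+\delta l,\xi_i+\delta(l+1))$ write $t'=(t-\xi_i-\delta l)/\eta$. Given a real array $v=(v_{il})$, define smooth functions on $\mathbb R$ by

$$z_i(t)=\zeta(t'),\qquad \phi^v_{qi}(t)=v_{i,l-1}+(v_{il}-v_{i,l-1})\,\theta_q(t').$$

The associated inner sums and labels are

$$H^v_q(x)=\sum_i\phi^v_{qi}(x_i),\qquad L^v(\ell)=\sum_iv_{i\ell_i}.$$

Let $P(a,x)$ be obtained from $\prod_i(1-az_i(x_i))$ by discarding the powers of $a$ above $s$. The *gates* are

$$W_q(x)=(-1)^{q-1}\binom{s+1}{q}P(q,x),\qquad q=1,\dots,s+1.$$

**Lemma D.2.** *We have $\sum_qW_q=1$ and $|\partial^\beta W_q|\le C_\beta\,\eta^{-j}$ for each multi-index $\beta$ of order $j$. For every $x\in X$ and every $q$, at least one of the following holds:*

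1. *$W_q$ vanishes on a neighborhood of $x$;*
2. *there is $\ell\in\Lambda$ with $|x-y_\ell|\le2\delta$ such that, for every array $v$, $H_q^v$ equals $L^v(\ell)$ on a neighborhood of $x$.*

*Proof.* The polynomial $P(\cdot,x)$ has degree at most $s$, so its difference of order $s+1$ vanishes. This gives $\sum_qW_q=P(0,x)=1$. The derivative bound holds because $W_q$ is a fixed polynomial in the $z_i(x_i)$.

Near $X$, at most $s$ of the $z_i(x_i)$ are nonzero, so $P$ equals the full product there. Suppose some $x_i$ lies in an interval $\xi_i+\delta l+\eta J_q$. Then $1-qz_i$ vanishes near $x_i$, and the first alternative holds.

Otherwise each $x_i$ lies strictly between two consecutive such intervals, with indices $\ell_i$ and $\ell_i+1$. Then $\phi^v_{qi}=v_{i\ell_i}$ near $x_i$, and $0\le x_i-\xi_i-\delta\ell_i\le\delta+\eta$. The second alternative holds. ∎

### D.2 Multiplying by a Gate

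The next lemma combines Newton's identities with two known devices. One is Ben-Or's interpolation method for elementary symmetric polynomials (see Shpilka & Wigderson, 2001). The other is taking finite differences with respect to a neuron's weights (see Pinkus, 1999).

**Lemma D.3.** *Let $z_i,\phi_i,G$ be arbitrary smooth functions on $\mathbb R$. Put $H=\sum_i\phi_i(x_i)$, define $P$ from the $z_i$ as above, and let $g^{(s)}=G$. For all $a$ and $k$, the function $G(H)P(a,\cdot)$ is a $C^k(I^d)$-limit of functions*

$$\sum_{\nu=1}^{(s+1)^2}\ \sum_{\mu=0}^{s}c_{\nu\mu}\;g\Big(b_\mu+\sum_i\big[\phi_i(x_i)+p_\nu(z_i(x_i))\big]\Big), \tag{5}$$

*where $b_\mu,c_{\nu\mu}\in\mathbb R$ and the $p_\nu$ are polynomials of degree at most $s$.*

*Proof.* Put

$$U_\sigma(x)=-\sum_i\sum_{j=1}^s\frac{\sigma^jz_i(x_i)^j}{j},\qquad E(u)=\sum_{j=0}^s\frac{u^j}{j!}.$$

As a formal series in $\sigma$, $U_\sigma$ has no constant term and agrees with $\log\prod_i(1-\sigma z_i(x_i))$ through order $s$. Hence $E(U_\sigma)-P(\sigma,\cdot)$ is a polynomial in $\sigma$ and the $z_i(x_i)$ that is divisible by $\sigma^{s+1}$. In particular, it is $O(\sigma^{s+1})$ in $C^k(I^d)$.

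Lagrange interpolation at $0,\sigma,\dots,s\sigma$ gives $P(a,\cdot)=\sum_{l=0}^sw_l(\sigma)P(l\sigma,\cdot)$, with $w_l(\sigma)=O(\sigma^{-s})$. Therefore

$$P(a,\cdot)=\sum_{l=0}^sw_l(\sigma)E(U_{l\sigma})+O(\sigma)\quad\text{in }C^k(I^d).$$

Fix a small $\sigma$, and let $u=U_{l\sigma}$. For $0\le j\le s$,

$$G(H)u^j=\partial_{t_1}^{\,j}\partial_{t_2}^{\,s-j}\,g(H+t_1u+t_2)\Big|_{t_1=t_2=0}.$$

The corresponding forward difference quotients with step $\tau$ converge in $C^k(I^d)$ as $\tau\to0$. For every $j$, they involve only the functions $g(H+r\tau u+\mu\tau)$ with $0\le r,\mu\le s$. Summing over $j$ and $l$, and indexing the pairs $(l,r)$ by $\nu$, gives (5). ∎

### D.3 Use of the Shift

Fix a smooth $\chi$ that equals 1 near $I$ and is supported in $(-\frac12,\frac32)$. Smooth functions $\psi_1,\dots,\psi_d$ can be joined into

$$\psi(t)=\sum_i\chi(t-2i)\,\psi_i(t-2i). \tag{6}$$

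Then $\psi(x_i+2i)=\psi_i(x_i)$ on $I^d$. Thus any smooth additive function is an inner sum of the shifted form (2), with smooth $\phi_q$ and all $\lambda_{qi}=1$.

## E Proof of Theorem 3.4

**Part (a).** Use Appendix D with $s=\lfloor D(1+1/\gamma)\rfloor$. Put $R=\lfloor D/\gamma\rfloor+1$ and $B=\lceil\delta^{-D-\gamma}\rceil$. All constants below are uniform over $f\in\mathcal F_\alpha$.

*Step 1: short labels.* We choose the labels at random, as in the universal hashing of Carter & Wegman (1979). For $j=1,\dots,R$, let the array $v^j$ have independent entries, uniform on $\{jB+1,\dots,(j+1)B\}$, with the arrays independent of each other. Write $L_j=L^{v^j}$. These labels are integers in $(jdB,(j+1)dB]$, so labels with different $j$ never coincide.

If $\ell\ne\ell'$, some entry occurs in $L_j(\ell)$ and not in $L_j(\ell')$. Conditioning on the other entries gives $\Pr[L_j(\ell)=L_j(\ell')]\le1/B$. The probability that some $\ell\in\Lambda$ shares its label with another member of $\Lambda$ for every $j$ is thus at most

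$$\#\Lambda\,(\#\Lambda/B)^R=O(\delta^{\gamma R-D}),$$

which tends to zero. For small $\delta$, fix arrays such that each $\ell\in\Lambda$ has an index $j(\ell)$ at which its label is not shared.

*Step 2: a smooth approximant.* Pick $x^\ell\in X$ within $2\delta$ of $y_\ell$. Fix a smooth bump $\omega$ supported in $(-\frac12,\frac12)$ with $\omega(0)=1$, and set

$$G(t)=\sum_{\ell\in\Lambda}f(x^\ell)\,\omega\big(t-L_{j(\ell)}(\ell)\big).$$

The bumps have disjoint supports, so each derivative of $G$ is $O(1)$. By Step 1, $\sum_jG(L_j(\ell))=f(x^\ell)$ for all $\ell\in\Lambda$. Define

$$F_0=\sum_{q=1}^{s+1}\sum_{j=1}^RW_q\,G\big(H_q^{v^j}\big).$$

Let $x\in X$. By Lemma D.2, $F_0(x)-f(x)$ is a sum of at most $s+1$ terms $W_q(x)\big(f(x^\ell)-f(x)\big)$, each with $|x^\ell-x|\le4\delta$. Hence $\sup_X|F_0-f|=O(\delta^\alpha)$.

*Step 3: polynomials.* Use (6) to join the $z_i$ into $z$, and the $\phi_{qi}^{v^j}$ into $\phi_{qj}$. Their derivatives of order $p$ are $O(\eta^{-p})$ and $O(B\eta^{-p})$, respectively.

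Jackson's theorem approximates a smooth $\psi$ on an interval of length $b$ by a polynomial of degree at most $N_0\ge p$, with error at most $C_p(b/N_0)^p\|\psi^{(p)}\|$. Take $N_0=\lceil\delta^{-D-2\gamma}\rceil$. Since $D\ge1$, both $1/(\eta N_0)$ and $B/N_0$ are $O(\delta^\gamma)$. Fix $p$ with $\gamma p\ge D+\gamma+1$. We obtain polynomials of degree at most $N_0$ that are within $O(\delta)$ of $z$ and $\phi_{qj}$ on $[0,2d+2]$, and of $G$ on $[0,(R+2)dB]$.

Substitute these polynomials into the formula for $F_0$, including the gates, and call the result $F_1$. The inner sums originally lie in $[dB,(R+1)dB]$ and move by $O(\delta)$. The function $G$ and its derivative are $O(1)$, and the gates are fixed polynomials in bounded quantities. Therefore $|F_1-F_0|=O(\delta)$ on $I^d$.

*Step 4: the network.* Apply Lemma D.3 to each of the $(s+1)R$ products in $F_1$, with total error at most $\delta$. All resulting terms share one outer polynomial $g$, of degree at most $N_0+s$. Each inner sum applies one polynomial of degree at most $sN_0$ to all shifted coordinates; the constant $b_\mu$ is included by adding $b_\mu/d$ to that polynomial.

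This is a shifted network of width $(s+1)^4R\le(3D/\gamma)^5$. Its basis size is $O(\delta^{-D-2\gamma})$ and its error is $O(\delta^\alpha)$. For large $N$, take $\delta$ to be a suitable constant times $N^{-1/(D+2\gamma)}$. For the remaining $N$, use the zero network and enlarge $C$.

**Part (b).** Warren (1968) proved that $M\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables realize at most $(4e\Delta M/p)^p$ strict sign patterns.

At a fixed input, (2) is a polynomial of degree at most $2N$ in its $p=m+md+(m+1)N$ parameters. If the networks realize every sign pattern on $M$ points, then either $M<p$ or $2^{M/p}\le8eNM/p$. In both cases $M\le CN\log N$ for $N\ge2$.

Take $\rho=c_1(N\log N)^{-1/D}$, with $c_1$ so small that $X$ has more than $CN\log N$ points at mutual distance at least $\rho$. Some sign pattern on these points is not realized by any network. Assign the values $\pm\rho^\alpha/2$ according to that pattern. These values satisfy the Hölder condition, and they extend to a member of $\mathcal F_\alpha$ by McShane's extension and truncation. Every network has error at least $\rho^\alpha/2$ on this function. ∎

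## F Proof of Theorem 3.5

**Part (a).** The manifold satisfies (3) with $D=n$. Put $s=(k+1)n$. Since $s+1>n(1+k)$, we can choose $\gamma<1/k$ satisfying (4).

Smooth functions are dense in $C^k(X)$, so assume that $f$ is smooth. By Whitney's projection argument, some linear map $\pi:\mathbb R^d\to\mathbb R^{2n+1}$ embeds $X$. Thus $f=f_0\circ\pi$ on $X$ for a smooth compactly supported $f_0$. Use this formula to extend $f$ to $\mathbb R^d$. It suffices to approximate the ambient partial derivatives of order at most $k$ uniformly on $X$.

The homogeneous polynomials of degree $k$ in $2n+1$ variables have a basis consisting of $R=\binom{2n+k}{k}$ powers of linear forms. Differentiating shows that lower powers of the same forms span the lower degrees. The Taylor polynomial $T_\ell$ of $f$ at $y_\ell$, of degree $k$, is a polynomial in $\pi x$. Hence

$$T_\ell(x)=\sum_{j=1}^Rp_{\ell j}(u_j\cdot x),$$

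with univariate polynomials $p_{\ell j}$ and vectors $u_j\in\mathbb R^d$ that do not depend on $\ell$. Rescale the $u_j$ so that $|u_j\cdot x|\le\frac14$ on $I^d$.

Take $v_{il}=b^il$, with the integer $b$ so large that the labels $L^v(\ell)$, $\ell\in\Lambda$, are distinct integers. Choose smooth $G_j$ with $G_j(L^v(\ell)+t)=p_{\ell j}(t)$ for $|t|\le\frac13$ and $\ell\in\Lambda$. Define

$$F_0(x)=\sum_{q=1}^{s+1}\sum_{j=1}^RW_q(x)\,G_j\big(H_q^v(x)+u_j\cdot x\big).$$

Let $x\in X$. By Lemma D.2, on a neighborhood of $x$ the difference $F_0-f$ is a sum of at most $s+1$ terms $W_q\,(T_\ell-f)$, each with $|x-y_\ell|\le2\delta$. Derivatives of $T_\ell-f$ of order $r\le k$ are $O(\delta^{k+1-r})$ at $x$. By Leibniz's rule, every derivative of $F_0-f$ of order $r\le k$ is bounded at $x$ by

$$C\sum_{j=0}^r\eta^{-j}\delta^{k+1-r+j}\le C'\delta^{1-k\gamma}.$$

This tends to zero uniformly on $X$. Fix a sufficiently small $\delta$.

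Apply Lemma D.3 to each of the $(s+1)R$ products in $F_0$. In (5), combine the sum over $\mu$ into a single outer function. This approximates $F_0$ in $C^k(I^d)$ by $\sum_{\nu=1}^mg_\nu(h_\nu)$, where $m=(s+1)^3R$, the $g_\nu$ are smooth, and the $h_\nu$ are smooth and additive.

Add constants to the $h_\nu$ to make their compact ranges disjoint, and translate the $g_\nu$ accordingly. One smooth $g$ then agrees with each $g_\nu$ near the relevant range. Formula (6) puts each $h_\nu$ in shifted form. Finally, approximate $g$, and then the inner functions, by polynomials in $C^k$ on compact intervals. The result is a shifted network of the stated width.

**Part (b).** Put $M=\binom{n+k}{k}$, and let $p_1,\dots,p_M$ be a basis of the polynomials of degree at most $k$ on $\mathbb R^n$. Let $Y\subset I^n$ be a closed ball with center $y_0$. For distinct $t_1,\dots,t_M\in I$, set

$$X=Y\times\{t_1,\dots,t_M\},\qquad f(y,t_j)=p_j(y),$$

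appending zero coordinates if $d>n+1$.

On the $j$th sheet, a two-layer network of width $m$, shifted or not, has the form $\sum_qg_q(h_q(y)+b_{qj})$, where the $h_q$ do not depend on $j$. Its $k$-jet at $y_0$ lies in the span of the jets of

$$1\quad\text{and}\quad\big(h_q-h_q(y_0)\big)^r,\qquad 1\le q\le m,\quad 1\le r\le k.$$

This space has dimension at most $1+mk$ and is the same for every sheet.

If the network is close enough to $f$ in $C^k(X)$, its $M$ jets are close to those of the $p_j$ and are therefore linearly independent. Hence $1+mk\ge M$. ∎
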